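# Relative terminal constraints in two-stage distributionally robust MPC: the worst-case stabilizing horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage distributionally robust MPC scheme of Zheng, Huang and Zhu uses an $L_1$ violation penalty of weight $h$ and the terminal constraint $\|z_N\|^2\le l_c\|x\|^2$. Its stability guarantee is stated with no relation between $h$ and the horizon $N$. This paper shows that a relation is necessary and determines its worst-case order. We consider uniformly conditioned linear designs of bounded dimension that have a stabilizing linear feedback admissible at every state, and whose ambiguity sets contain the zero distribution. For every $l_c>0$, the horizon needed to stabilize all such designs has order $\kappa\ln(1+\sqrt h/\kappa)$, where $\kappa$ bounds the radius of the state constraint set. With no bound on the radius, the order is $\sqrt h$. For uniformly reachable plants with unconstrained inputs, a fixed horizon above the dimension bound suffices when $l_c$ is at most a small multiple of $h^{-2}$, and this order is also sharp.

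## I. Introduction

Model predictive control (MPC) often moves state constraints into the cost, so that disturbances cannot make the online problem infeasible. An $L_1$ penalty reproduces the hard-constrained solution once its weight exceeds the Lagrange multipliers [2], which favors large weights. However, a large weight can destabilize a controller with a short horizon [3]. Global stability can be recovered by an infinite output horizon [4], or by an enlarged terminal cost or a relaxed initial condition [5].

A second line of work keeps the cost and lengthens the horizon. Without a terminal set, stability holds on regions that grow with the horizon or the terminal weight [6], [7]. Global results rest on cost controllability: if the optimal cost is at most $\gamma$ times the stage cost, a horizon of order $\gamma\ln\gamma$ suffices [8], [9, Theorem 7]. For a penalty of weight $h$, the constant $\gamma$ is in general of order $h$. The resulting horizon $O(h\ln h)$ is the best general global estimate that we know. Under hard constraints, the required horizon can diverge at the boundary of the viability kernel [10].

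A third approach requires the predicted state to contract. Established contractive schemes hold the contraction target for several steps or adapt the horizon [11], [12]. The two-stage distributionally robust MPC (TSDR-MPC) scheme of [1] instead imposes $\|z_N\|^2\le l_c\|x\|^2$ afresh at each step, with a Riccati terminal cost and no invariant terminal set. Theorem 3 of [1] asserts an average cost bound that vanishes with the uncertainty. It places no restriction on $h$, and $l_c$ only has to admit the LQR trajectory.

This paper determines how far such a guarantee can hold. The answer involves the function

$$\Phi(H,\kappa)=\kappa\ln(1+H/\kappa),\qquad \Phi(H,\infty)=H. \tag{1}$$

Under Assumptions 1 and 2 below, we prove three results.

1) **Sufficient horizon.** A horizon of order $\Phi(\sqrt h,\kappa)$ gives the average cost bound. This reduces $h\ln h$ to $\sqrt h$, and to $\ln h$ for a fixed compact constraint set.

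2) **Matching lower bound for every $l_c$.** Below a constant fraction of that horizon, there is a design with at most twelve states whose disturbance-free closed loop has a nonzero equilibrium. It satisfies all assumptions of [1], so Theorem 3 of [1] is false as stated.

3) **Sharp tuning of the terminal constraint.** For uniformly reachable plants with unconstrained inputs, the worst-case order is unchanged while $l_c\ge1/h$. At a fixed horizon above the dimension bound, the threshold for stability is $l_c\asymp h^{-2}$.

Section II states the problem. Section III proves the sufficient conditions, and Section IV constructs the counterexamples. Section V examines the benchmark of [1], and Section VI concludes.

## II. Problem Statement

### A. System Dynamics

The plant is

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathcal U\subseteq\mathbb R^{n_u}, \tag{2}$$

where the mean and covariance of $w_k$ satisfy $\|\mu_k\|\le\bar\mu$ and $\Sigma_k\preceq\bar\Sigma$. The $n_c$ state constraints are normalized as $\mathcal X=\{x:F_0x\le\mathbf 1\}$. Violations are charged by

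$$p(x)=h\sum_{j=1}^{n_c}\big((F_0x)_j-1\big)^+,\qquad h\ge1. \tag{3}$$

The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$ and the terminal cost is $\|x\|_P^2$, with $Q,R,P\succ0$. We call these data, together with $N$ and $l_c$, a *design*.

**Assumption 1.** The design is *$\beta$-regular* for some $\beta\ge2$, meaning the following.

(a) The numbers $n_x,n_c$ and the norms of $B,F_0,Q^{\pm1},R^{\pm1},P^{\pm1}$ are at most $\beta$.

(b) The set $\mathcal U$ is closed and convex, and $-\mathcal U\subseteq\beta\,\mathcal U$.

(c) There is a gain $K_0$ with $\|K_0\|\le\beta$ and $K_0x\in\mathcal U$ for all $x$. The matrix $A_0=A+BK_0$ satisfies $\|A_0^N\|^2\le l_c$ and $\|A_0^i\|\le\beta\rho^i$ for all $i\ge0$, where $\rho=1-1/\beta$.

When $K_0$ is the LQR gain, (c) is the admissibility required by Assumption 3 and Proposition 3 of [1], imposed at every state. The choice $K_0=0$ covers stable plants with compact input sets. A closed convex set is invariant under translation by any subspace it contains, so $K_0z+v\in\mathcal U$ if and only if $v\in\mathcal U$.

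We track two further parameters in $[1,\infty]$. In both cases the value $\infty$ imposes no condition.

- The *radius* $\kappa$ satisfies $\|x\|\le\kappa$ on $\mathcal X$.
- The *reachability constant* $\omega$ is such that every $z$ equals $\sum_{j<n_x}A_0^jBv_j$ for some vectors with $\|(v_j)_j\|\le\beta\omega\|z\|$.

Throughout, $C$ and $c$ denote positive constants that depend only on $\beta$ and may change between lines. Every $g\in\partial p(z)$ satisfies

$$\|g\|\le Ch,\qquad p(z)+\frac{\|g\|}{\beta}\le g^Tz,\qquad p(z)\le Ch\|z\|^2,\qquad \|z\|\le\kappa\Big(1+\frac{p(z)}h\Big). \tag{4}$$

The second inequality holds because $p$ vanishes on the ball of radius $1/\beta$. The last holds because $z/(1+p(z)/h)\in\mathcal X$.

### B. Ambiguity Set

Let $\mathbb Q_k$ be an empirical distribution of disturbance sequences of length $N$. The ambiguity set $\mathcal P_k$ contains the distributions whose optimal transport cost to $\mathbb Q_k$ is at most $\varepsilon\ge0$. The ground cost is $\frac12\|\bar w-\bar w'\|_{C_s}^2$, for any fixed $C_s\succ0$. We need only one half of Assumption 2 of [1].

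**Assumption 2.** The point mass at zero belongs to $\mathcal P_k$ for every $k$.

### C. Two-Stage Distributionally Robust MPC

For the nominal trajectory $z_0=x$, $z_{i+1}=Az_i+Bu_i$, define

$$J_N(x,\bar u)=\sum_{i=0}^{N-1}\big[l(z_i,u_i)+p(z_{i+1})\big]+\|z_N\|_P^2. \tag{5}$$

The sum of the penalties is the value of the second-stage linear program in [1]. Let $J_N^\varepsilon(x,\bar u)$ be the supremum over $\mathcal P_k$ of the expectation of the same cost along the disturbed trajectory. At $x=x_k$, TSDR-MPC applies the first input of the minimizer of

$$\min\big\{J_N^\varepsilon(x,\bar u):\ \bar u\in\mathcal U^N,\ \|z_N\|^2\le l_c\|x\|^2\big\}. \tag{6}$$

This problem is feasible by Assumption 1(c), and its objective is strongly convex in $\bar u$. Write $\hat V_N(x)$ for its value at $\varepsilon=0$. Write $V_N(x)$ for that value when the terminal constraint is removed.

The guarantee of interest is

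$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,l(x_k,u_k)\le\Gamma\big(\varepsilon+\bar\mu^2+\operatorname{tr}\bar\Sigma\big)\quad\text{for every }x_0. \tag{7}$$

Constants denoted by $\Gamma$ may depend on the whole design and on $C_s$, but not on the state, the samples, $\varepsilon$, $\bar\mu$ or $\bar\Sigma$. Theorem 3 of [1] has a sum of $\mathcal K_\infty$ functions on the right. Our counterexamples exclude that weaker bound too.

## III. Stability Analysis

In this section $\Phi=\Phi(\sqrt h,\kappa)$. Since (1) increases with $\kappa$, we have $\Phi\ge\ln(1+\sqrt h)$. Hence factors $C$ and $h$ can be absorbed into $e^{C\Phi}$.

### A. Decay of nominal predictions

The first lemma shows that the penalty delays the decay of an optimal trajectory by $O(\Phi)$ steps, at a rate independent of $h$. Pairing multipliers with states is a classical device in convex turnpike theory [14]. Here it is combined with (4), which bounds the multipliers by that same pairing.

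**Lemma 1.** Suppose Assumption 1 holds. For any $M\ge1$, the trajectory attaining $V_M(x)$ satisfies, with $u_M=0$,

$$\|z_i\|^2+\|u_i\|^2\le e^{C\Phi-ci}\|x\|^2,\qquad 0\le i\le M.$$

*Proof.* By the optimality condition for convex programs, there are $g_j\in\partial p(z_j)$, $1\le j\le M$, such that the trajectory remains optimal when the penalty at each time $j$ is replaced by the linear function $z\mapsto g_j^Tz$. Put $g_0=0$, $l_j=l(z_j,u_j)$ for $j<M$, and $l_M=\|z_M\|_P^2$.

In this modified problem, compare with the trajectory that switches to the feedback $K_0$ at time $i$. This gives

$$E_i:=\sum_{j=i}^M(l_j+g_j^Tz_j)\le C\|z_i\|^2+\beta\Lambda_i\|z_i\|,\qquad \Lambda_i:=\sum_{j=i}^M\rho^{j-i}\|g_j\|. \tag{8}$$

By (4), $\Lambda_i\le Ch$ and $\sum_{j\ge i}\Lambda_j\le\beta\sum_{j\ge i}\|g_j\|\le\beta^2E_i$. Therefore the quantities

$$t_j=\|z_j\|^2+\|u_j\|^2+\Lambda_j+g_j^Tz_j,\qquad T_i=\sum_{j=i}^M t_j$$

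satisfy $T_i\le CE_i\le C(t_i+\Lambda_i\|z_i\|)$.

For $i\ge1$, the product $\Lambda_i\|z_i\|$ has three upper bounds. It is at most $t_i^{3/2}$, and it is at most $Ch\,t_i^{1/2}$. By (4), it is also at most $\kappa\Lambda_i(1+p(z_i)/h)\le C\kappa t_i$. Thus

$$t_i\ge cT_i\qquad\text{or}\qquad t_i\ge c\max\{T_i^{2/3},\ T_i/\kappa,\ T_i^2/h^2\}.$$

Since $T_{i+1}=T_i-t_i$, it follows that

$$T_{i+1}\le\Big(1-\frac c{\psi(T_i)}\Big)T_i,\qquad \psi(T)=\max\big\{1,\min\{T^{1/3},\kappa,h^2/T\}\big\}. \tag{9}$$

The function $\psi$ varies by at most a factor of two on $[2^n,2^{n+1})$. By (9), at most $C\psi(2^n)$ indices have $T_i$ in that interval.

Put $\kappa'=\min\{\kappa,\sqrt h\}$. Replacing $\kappa$ by $\kappa'$ does not change $\psi$. The number of indices with $1\le T_i\le h^2$ is therefore at most

$$C\sum_{1\le2^n\le h^2}\min\{2^{n/3},\kappa',h^22^{-n}\}\le C\kappa'\Big(1+\ln\frac{\sqrt h}{\kappa'}\Big)\le C\Phi.$$

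Here the terms with $2^n\le\kappa'^3$ or $2^n\ge h^2/\kappa'$ are summed as geometric series, and each remaining term is at most $\kappa'$. At all other indices $\psi(T_i)=1$, so $T_i\le e^{C\Phi-ci}T_0$.

It remains to bound $T_0$. If $\|x\|\le1/(2\beta^3)$, then (8) and $\Lambda_0\le\beta^2E_0$ give $E_0\le C\|x\|^2$. Otherwise, $\Lambda_0\le Ch$ gives $E_0\le Ch\|x\|^2$. In both cases $T_0\le e^{C\Phi}\|x\|^2$. ∎

### B. Effect of the terminal constraint and the ambiguity set

The next lemma bounds the cost of adding one stage and the terminal constraint. Its constants do not involve $\omega$.

**Lemma 2.** Suppose Assumption 1 holds and $N\ge C\Phi$. Then

$$\hat V_N(x)\le V_{N-1}(x)+e^{C\Phi-cN}\|x\|^2.$$

Appendix A contains the proof.

To treat disturbances, note that a convex function with $0\le G(Y)\le L\|Y\|^2$ has subgradients of norm at most $4L\|Y\|$ at $Y$. This follows by evaluating $G$ on the ball of radius $\|Y\|$ around $Y$. Consequently,

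$$|G(Y+Y')-G(Y)|\le4L\big(\|Y\|+\|Y'\|\big)\|Y'\|. \tag{10}$$

**Lemma 3.** Suppose Assumptions 1 and 2 hold. Then $J_N^\varepsilon\to J_N$ locally uniformly as $\varepsilon\to0$. Moreover, for every $\theta\in(0,1]$ there is $\Gamma$ such that the minimizer $\bar u$ of (6) satisfies

$$J_N(x,\bar u)\le\hat V_N(x)+\theta\|x\|^2+\Gamma\varepsilon. \tag{11}$$

Appendix B contains the proof.

### C. Closed-loop performance

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There are constants $C_1,c_1>0$, depending only on $\beta$, such that either of the following conditions implies (7):

(a) $N\ge C_1\Phi(\sqrt h,\kappa)$;

(b) $\mathcal U=\mathbb R^{n_u}$, $N>n_x$ and $\omega h\sqrt{l_c}\le c_1$.

In both cases, the origin is globally exponentially stable when $\varepsilon=0$ and $w\equiv0$.

*Proof.* Let $\bar u$ minimize (6) at $x$, and let $z_1=Ax+Bu_0$. We first find a convex function $V$, with $\|x\|^2/\beta\le V(x)\le\Gamma\|x\|^2$, such that

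$$l(x,u_0)+V(z_1)\le V(x)+\frac{\|x\|^2}{4\beta}+\Gamma\varepsilon. \tag{12}$$

1) Under (a), take $V=V_{N-1}$. The last $N-1$ inputs of $\bar u$ are feasible for $V(z_1)$, so the left side of (12) is at most $J_N(x,\bar u)$. Lemmas 2 and 3 give (12) when $C_1$ is large.

2) Under (b), let $V(x)$ be the minimum of $J_N(x,\cdot)$ subject to $z_N=0$. Reachability gives the quadratic upper bound, and $\hat V_N\le V$. Put $\eta=\omega h\sqrt{l_c}\le1$ and $J=J_N(x,\bar u)$.

Write $u_i=K_0z_i+v_i$, and change the last $n_x$ vectors $v_i$ so that the terminal state becomes zero. This leaves $u_0$ unchanged and affects only $n_x$ states. The states and inputs change by a vector of norm $\Delta\le C\eta\|x\|/h$. By (10) and the Lipschitz bound in (4), the cost increases by at most

$$C\Delta\min\big\{h(\sqrt J+\Delta),\ \sqrt J+\Delta+h\big\}.$$

If $\|x\|\le\beta^{-2}$, the trajectory of $K_0$ has no penalty, so (11) gives $J\le C\|x\|^2+\Gamma\varepsilon$. We then use the first entry of the minimum. Otherwise, $J\le Ch\|x\|^2+\Gamma\varepsilon$ and $h\le Ch\|x\|$, and we use the second. Either way, the increase is at most $C\eta\|x\|^2+\Gamma\varepsilon$.

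Shifting the modified sequence and appending a zero input gives a feasible sequence for $V(z_1)$. Together with (11), this proves (12) when $c_1$ is small.

3) Inequality (12) implies $\|z_1\|^2\le\Gamma(\|x\|^2+\varepsilon)$. Apply (10) and Young's inequality to $V(z_1+Dw_k)$, and use $l(x,u)\ge\|x\|^2/\beta$. We obtain

$$V(x_{k+1})\le V(x_k)-\tfrac12l(x_k,u_k)+\Gamma\big(\varepsilon+\|w_k\|^2\big).$$

Taking expectations and summing proves (7). When $\varepsilon=0$ and $w\equiv0$, the same inequality makes $V$ decay geometrically. ∎

## IV. Lower Bound on the Horizon

We now construct a design whose optimal prediction waits for one step and then descends to meet the terminal constraint. At the next step the controller faces the same problem, so the descent never starts.

Two known phenomena motivate the construction. One is the slow escape from the boundary of a viability kernel [10]. The other is the indefinite postponement caused by horizon parity in economic MPC [13]. Here the terminal constraint itself creates the parity effect, in a problem with linear dynamics and strictly convex cost.

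**Theorem 2.** There is an absolute constant $\beta_0\ge12$ with the following property. Let $h\ge1$, $l_c>0$ and $\kappa,\omega\in[1,\infty]$, and suppose

$$12\le N\le\frac{\Phi(H,\kappa)}{2000},\qquad H=\min\{\sqrt h,\ \omega h\sqrt{l_c}\}. \tag{13}$$

Let all disturbances and samples be zero.

(a) There is a $\beta_0$-regular design with these parameters whose closed loop has a nonzero equilibrium at $\varepsilon=0$. It has two inputs, at most twelve states, a compact set $\mathcal X$, the Riccati terminal weight and LQR gain zero. The set $\mathcal U$ can be $\mathbb R^2$ or a compact box centered at the origin.

(b) If $l_c\ne1$, there are such a design, with a compact box $\mathcal U$, and a number $b>0$ for which the following holds. For every sufficiently small $\varepsilon\ge0$, the closed loop has an equilibrium with stage cost at least $b^2$.

*Proof.* We prove (a) here and (b) in Appendix C. Put

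$$\lambda=\sqrt{l_c},\qquad r=\frac{\min\{\kappa,H\}}{1200},\qquad a=1+\frac1r,\qquad N=2m+d,\quad d\in\{4,5\}.$$

Since $H\ge\Phi(H,\kappa)\ge1$, we have $r\ge1/1200$.

1) *Plant and cost.* The input is $u_i=(y_{i+1},q_{i+1})$. For any scalar sequence, write

$$\tilde y_i=\tfrac13(2y_i-y_{i-1}+2y_{i-2}).$$

With gains $\alpha,\tau\in(0,1]$ to be chosen, define the state

$$\xi_i=(y_i,\dots,y_{i-d},\ q_i,\ s_{i-1},\dots,s_{i-d}),\qquad s_i=\tau(q_i+\alpha\tilde y_i). \tag{14}$$

This defines a linear plant with $A^8=0$. Take $R=I$ and $Q=P-A^TPA$, where

$$\|\xi_i\|_P^2=\sum_{j=0}^d(6-j)y_{i-j}^2+q_i^2+\frac1{20}\sum_{j=1}^d(6-j)s_{i-j}^2.$$

Since $s_i^2\le2(q_i^2+y_i^2+y_{i-1}^2+y_{i-2}^2)$, we have

$$\|\xi_i\|_Q^2\ge\sum_{j=0}^dy_{i-j}^2+q_i^2+\frac1{20}\sum_{j=1}^ds_{i-j}^2-\frac{s_i^2}4\ge\frac{\|\xi_i\|^2}{20}.$$

Moreover, $B^TPA=0$. Hence $P$ solves the Riccati equation, the LQR gain is zero, and the quadratic part of (5) equals

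$$\|\xi_0\|_P^2+\sum_{i=1}^N(7y_i^2+2q_i^2). \tag{15}$$

2) *Constraints and candidate trajectory.* Put $\phi_i=ay_{i-2}-y_i-1$, so that $\tilde\phi_i=a\tilde y_{i-2}-\tilde y_i-1$. The state constraints are

$$\phi_i\le0,\qquad \tilde\phi_i\le0,\qquad \phi_i-q_i\le0,\qquad \|\xi_i\|_\infty/(2r)\le1. \tag{16}$$

Let $b_*=r(1-a^{-m})$ and $b\in[b_*,r]$. Define the initial state and a candidate trajectory by

$$q_i^*=0,\qquad y_i^*=b\quad(i\le1),\qquad y_i^*=(ay_{i-2}^*-1)^+\quad(i\ge2). \tag{17}$$

The sequence $y^*$ is nonincreasing, and

$$y_{2j}^*=y_{2j+1}^*=r-a^j(r-b),\qquad 0\le j\le m.$$

Monotonicity gives $0\le\tilde y_i^*\le y_{i-2}^*$, so all entries of $\xi_i^*$ lie in $[0,r]$.

The sequence $\phi^*$ equals $b/r-1\le0$ for $i\le1$, vanishes for $2\le i\le2m+1$, and is nonincreasing afterwards. Thus $\phi_i^*+\phi_{i-2}^*\le\phi_{i-1}^*$, which gives

$$3\tilde\phi_i^*\le\phi_{i-1}^*\le0. \tag{18}$$

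The candidate therefore satisfies (16). Its first input $(b,0)$ gives $\xi_1^*=\xi_0^*$.

3) *Choice of coordinates and parameters.* Move $(\alpha,\tau,b)$ along three consecutive segments:

- I: $\alpha$ increases from $0$ to $1$, with $\tau=1/\omega$ and $b=b_*$. This segment is omitted if $\omega=\infty$.
- II: $\tau$ increases from $1/\omega$ to $1$, with $\alpha=1$ and $b=b_*$.
- III: $b$ increases from $b_*$ to $r$, with $\alpha=\tau=1$.

The starting point, where $\alpha\tau=0$, is excluded. Let $\zeta=\xi_N^*$, and define a vector $f$ with $\|f\|\le\sqrt2$ by

$$f^T\xi_N=\tau y_{2m}+s_{2m}=\tau(y_{2m}+q_{2m}+\alpha\tilde y_{2m}). \tag{19}$$

Then $f^T\zeta\ge\alpha\tau y_{2m-2}^*/3>0$. Every entry of $\zeta$ lies in $[0,\alpha\tau y_{2m-2}^*]$, because its $y$-entries vanish on segments I and II. At most eleven entries are nonzero, so $\|\zeta\|<10f^T\zeta$.

For $\sigma\in[\frac12,2]$, define the Euclidean norm

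$$\|\xi\|_*^2=(f^T\xi)^2+\sigma\Big\|\xi-\frac{f^T\xi}{f^T\zeta}\,\zeta\Big\|^2. \tag{20}$$

It satisfies

$$\|\xi\|/11\le\|\xi\|_*\le22\|\xi\|,\qquad f^T\xi\le\|\xi\|_*,\qquad \|\zeta\|_*=f^T\zeta.$$

Take $\sigma=1$, and choose linear state coordinates $x$ with $\|x\|=\|\xi\|_*$.

The ratio $\|\zeta\|_*/\|\xi_0^*\|_*$ is continuous along the path. It tends to $0$ at the start and equals $1$ at the end. If $\lambda<1$, choose a point where it equals $\lambda$. If $\lambda\ge1$, choose the endpoint $b=r$. In both cases the candidate meets the terminal constraint.

On segment I, $f^T\zeta=\alpha/(3a\omega)$ and $\|\xi_0^*\|_*\ge\sqrt5\,b/11$, so $b/\alpha\le2/(\omega\lambda)$. On the other segments, $b/\alpha\le r\le\sqrt h$. Therefore

$$b/\alpha\le2h/H. \tag{21}$$

The coordinate change, its inverse and $1/r$ are bounded by absolute constants. Hence the design is $\beta_0$-regular with $K_0=0$. On $\mathcal X$ we have $\|x\|\le22\sqrt{12}\cdot2r\le\kappa$.

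Any state can be reached from zero in $d+1$ steps by prescribing the $y_i$ and the last $q_i$, and setting $q_i=s_i/\tau-\alpha\tilde y_i$ at the earlier steps. Since $\tau\ge1/\omega$, the number $\omega$ is a valid reachability constant for large enough $\beta_0$. We take $\mathcal U=\mathbb R^2$ or $\mathcal U=[-2r,2r]\times[-\bar q,\bar q]$ with any $\bar q>0$.

4) *Optimality of the candidate.* Consider any input sequence that meets the terminal constraint, and put $e_i=y_i-y_i^*$. Let $\nu$ be the sum of the positive parts of $\phi_i$, $\tilde\phi_i$ and $\phi_i-q_i$ over $1\le i\le N$. The penalty of this sequence is at least $h\nu$.

We have $e_i=ae_{i-2}-\phi_i$ whenever $\phi_i^*=0$. Likewise, $\tilde e_i=a\tilde e_{i-2}-\tilde\phi_i$ for $4\le i\le2m$. Since $e_0=0$, iteration over the even indices gives

$$e_2\ge-\nu,\qquad \tilde e_{2m}\ge a^{m-1}(\tilde e_2-\nu),$$

$$e_{2m}+q_{2m}=ae_{2m-2}-(\phi_{2m}-q_{2m})\ge-a^{m-1}\nu.$$

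If $\lambda<1$, the terminal constraint gives $f^T\xi_N\le\|\xi_N\|_*\le f^T\zeta$. By (19), this means

$$e_{2m}+q_{2m}+\alpha\tilde e_{2m}\le0.$$

Hence $\tilde e_2\le2\nu/\alpha$, and

$$e_1=2e_2-3\tilde e_2\ge-8\nu/\alpha. \tag{22}$$

If $\lambda\ge1$, then $\phi_1^*=0$ and $e_1=-\phi_1\ge-\nu$, so (22) holds as well.

Whenever $i\ge2$ and $y_i^*>0$, we have $\phi_i^*=0$ and $y_{i-2}^*>0$. Iterating from $e_0$ or $e_1$ shows that $e_i\ge-9a^{N/2}\nu/\alpha$ at every $i\le N$ with $y_i^*>0$. By (15) and $0\le y_i^*\le2b$, the cost exceeds that of the candidate by at least

$$14\sum_{i=1}^Ny_i^*e_i+h\nu\ \ge\ \Big(h-252\,Na^{N/2}\,\frac b\alpha\Big)\nu. \tag{23}$$

Finally, $r\ln\frac H{600r}$ equals $\frac\kappa{1200}\ln\frac{2H}\kappa$ if $\kappa\le H$, and $\frac{H\ln2}{1200}$ otherwise. In both cases it is at least $N$, by (13). Since $t\le e^{t/2}$ for all $t$,

$$Na^{N/2}\le Ne^{N/(2r)}\le re^{N/r}\le H/600.$$

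By (21), the coefficient of $\nu$ in (23) is at least $0.16h$. The candidate is therefore optimal, and strict convexity makes it the unique minimizer. Thus $\xi_0^*\ne0$ is a closed-loop equilibrium. ∎

**Remark 1.** Take $D=I$ and the compact input box. The design then satisfies Assumptions 1–3 of [1], with terminal law $u_f=0$ and a small sublevel set of $\|\cdot\|_P$ as invariant set. The condition on $l_c$ holds because $A^N=0$. The transport weight of [1] is positive definite because $F_0$ has full column rank. Theorem 2(b) therefore contradicts Theorem 3 of [1], even if only positive radii are allowed.

The proof in [1] uses a shifted input sequence. That sequence need not meet the next terminal constraint, and the penalty at its appended state is omitted from the estimate.

To combine the two theorems, fix $\beta\ge\beta_0$. Call $N$ *safe* for $(h,\kappa,l_c,\omega)$ if (7) holds, under Assumption 2, for every $\beta$-regular design with these parameters. Let $N^*$ be the least positive integer from which all horizons are safe.

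**Corollary 1.**

(a) If $\omega^2hl_c\ge1$, then

$$c\,\Phi(\sqrt h,\kappa)\le N^*\le C\,\Phi(\sqrt h,\kappa).$$

In particular, this holds for every $l_c>0$ when $\omega=\infty$.

(b) Restrict the designs to $\mathcal U=\mathbb R^{n_u}$ and $\omega<\infty$, and fix $N>\beta$. There is a number $C_N$, depending only on $N$, such that the following holds for $h\ge C_N$. The horizon $N$ is safe if $l_c\le c(\omega h)^{-2}$, and it is not safe if $l_c\ge C_N(\omega h)^{-2}$.

*Proof.* In (a), $H=\sqrt h$. Theorem 1(a) gives the upper bound. Theorem 2 gives the lower bound when $\Phi(\sqrt h,\kappa)\ge24000$, and otherwise $N^*\ge1$ suffices.

In (b), the first claim is Theorem 1(b). For the second, take $C_N=e^{4000N}$. Then $\Phi(H,\kappa)\ge\ln(1+H)\ge2000N$, so Theorem 2 applies. ∎

## V. Example

The constants in Theorem 2 are not optimized, but spurious equilibria already occur at ordinary parameter values. Consider the double integrator of [1] with its published tuning:

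$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0.5\\1\end{bmatrix},\quad Q=I,\quad R=0.1,\quad h=10^3,\quad l_c=2.$$

Its Riccati matrix has $0<P_{11}<2.1$ and $0<P_{12}<0.6$. Keep the constraints of [1], add the row $x^{(1)}-10x^{(2)}\le1$, and set $\varepsilon=0$ and $w\equiv0$.

At $x=(1,0)$, the zero input sequence holds the state fixed and meets every constraint. For another sequence, write $z_i=(1+e_i,v_i)$, $\phi_i=e_i-10v_i$ and $\nu=\sum_{i=1}^N\phi_i^+$. The dynamics give

$$19e_i=21e_{i-1}-\phi_{i-1}-\phi_i,\qquad e_0=\phi_0=0.$$

With $a=21/19$, it follows that $e_i\ge-\frac2{19}a^{i-1}\nu$ and $v_N\ge(e_N-\nu)/10$. By convexity, the cost exceeds that of the zero sequence by at least

$$2\sum_{i=1}^{N-1}e_i+2P_{11}e_N+2P_{12}v_N+h\nu\ \ge\ (h-2.5\,a^{N-1})\,\nu.$$

Since $a^{59}<400$, the point $(1,0)$ is a closed-loop equilibrium for every $N\le60$, with or without the input bound. The horizon used in [1] is $N=3$.

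## VI. Conclusion

For regular designs whose ambiguity sets contain the zero distribution, the worst-case stabilizing horizon of TSDR-MPC has order $\kappa\ln(1+\sqrt h/\kappa)$ for every value of $l_c$. With reachability constant $\omega$ and unconstrained inputs, a fixed horizon above the dimension bound requires $l_c$ of order at most $(\omega h)^{-2}$ in the worst case, and a small multiple of this suffices.

The lower bounds concern the worst design for given parameters, and a particular plant may need much less. For finite $\omega$ and $(\omega h)^{-2}\ll l_c\ll(\omega^2h)^{-1}$, both theorems give bounds, but they do not match in general. Theorem 1 does not cover plants that have bounded inputs and are not open-loop asymptotically stable.

## Appendix

### A. Proof of Lemma 2

Let $\sum_{j<n_x}\chi_{t,j}X^j$ be the remainder of $X^t$ modulo the characteristic polynomial of $A_0$. Then $A_0^t=\sum_j\chi_{t,j}A_0^j$. The eigenvalues of $A_0$ have modulus at most $\rho$. In Newton's interpolation formula at these eigenvalues, the $j$th divided difference of $X^t$ has modulus at most $\binom tj\rho^{t-j}$. Hence $\sum_j|\chi_{t,j}|\le Ce^{-ct}$.

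Take the trajectory attaining $V_{N-1}(x)$, and put $v_i=u_i-K_0z_i$ and $M=\lfloor N/2\rfloor$. For $N\ge2n_x$, define

$$v_i'=v_i\quad(i<M),\qquad v_{N-1-j}'=-\sum_{i<M}\chi_{N-1-i,j}\,v_i\quad(0\le j<n_x),$$

and set all other $v_i'$ to zero.

We have $\sum_{i<M}|\chi_{N-1-i,j}|\le Ce^{-cN}$, which is at most $1/\beta$ for large $N$. Each correction is then a convex combination of $0$, the $v_i$ and the $-v_i/\beta$, so it belongs to $\mathcal U$.

Under the inputs $u_i'=K_0z_i'+v_i'$, the corrections cancel the effect of the first $M$ vectors on the terminal state. Thus $z_N'=A_0^Nx$, which meets the terminal constraint.

The first $M$ stages cost at most $V_{N-1}(x)$. By (4) and the stability of $A_0$, the remaining cost is at most

$$Ch\Big(\|z_M\|^2+\sum_{j<n_x}\|v_{N-1-j}'\|^2\Big).$$

Lemma 1 bounds this by $e^{C\Phi-cN}\|x\|^2$. ∎

### B. Proof of Lemma 3

By Assumption 2 and the triangle inequality for the Wasserstein metric, every distribution in $\mathcal P_k$ satisfies $\mathbb E\|\bar w\|^2\le8\varepsilon/\lambda_{\min}(C_s)$.

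The cost (5) is a convex function of the stacked vector $Y$ of states and inputs, and it lies between $\|Y\|^2/\beta$ and $Ch\|Y\|^2$. Disturbances add a fixed linear function of $\bar w$ to $Y$. For every $t\in(0,\frac12)$, (10) and Young's inequality therefore give

$$|J_N^\varepsilon-J_N|\le tJ_N+\Gamma\varepsilon,$$

with $\Gamma$ depending on $t$. This proves the convergence. It also gives

$$(1-t)J_N(x,\bar u)\le(1+t)\hat V_N(x)+2\Gamma\varepsilon.$$

The trajectory of $K_0$ shows that $\hat V_N(x)\le Ch\|x\|^2$. A small $t$ now yields (11). ∎

### C. Proof of Theorem 2(b)

We first modify the design so that the nominal optimizer at $\xi_0^*$ has $y_1^*>b$.

1) Suppose $\lambda<1$, so that $b<r$. In (17), replace $y_1^*$ by $b+\delta$ and keep the recursion. All $\phi_i^*$ remain nonpositive, and those that were zero remain zero. If $\phi_{i-1}^*=0$, this gives $\tilde\phi_i^*\le0$. If $\phi_{i-1}^*<0$, then (18) made $\tilde\phi_i^*$ strictly negative before the change. Thus (16) and $\|\zeta\|<10f^T\zeta$ persist for small $\delta>0$.

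At $\delta=0$, the vectors $\zeta$ and $\xi_0^*$ are not parallel, because the $y$-entries of $\zeta$ are either all zero or not all equal. By (20), the ratio $\|\zeta\|_*/\|\xi_0^*\|_*$ is strictly decreasing in $\sigma$. For small $\delta$, some $\sigma\in[\frac12,2]$ therefore restores the ratio to $\lambda$. Step 4 of the proof of (a) applies unchanged.

2) Suppose $\lambda>1$. Keep the coordinates and delete the constraint $\tilde\phi_i\le0$. Set $b=r+\delta$, with $y_i^*=b$ for $i\le0$ and $y_i^*=ay_{i-2}^*-1$ for $i\ge1$. For small $\delta>0$, this trajectory meets the remaining constraints and the terminal constraint, and (21) holds. Since $\phi_i^*=0$ for all $i\ge1$, we have $e_i\ge-a^{N/2}\nu$. Thus (23) proves optimality, and $y_1^*=r+a\delta>b$.

3) Take $\mathcal U=[-2r,2r]\times[-\bar q,\bar q]$. For a constant input $(y,q)$, let $x(y,q)$ be the steady state of (14). Let $(U_1,U_2)$ be the input that (6) selects at this state.

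Since $A^N=0$, the zero sequence meets the terminal constraint strictly at every $x\ne0$. The compact convex feasible set therefore varies continuously with $x\ne0$ and $\bar q\ge0$. By strict convexity, $(U_1,U_2)$ is continuous in $(y,q)$ for $y\ge b$. By Lemma 3, its value at $y=b$ tends to $(y_1^*,0)$ as $(q,\bar q,\varepsilon)\to0$.

We can thus fix $\bar q>0$ so that $U_1(b,q)>b$ for all $|q|\le\bar q$ and all small $\varepsilon$. The continuous map

$$(y,q)\mapsto\big(\max\{b,U_1(y,q)\},\ U_2(y,q)\big)$$

sends $[b,2r]\times[-\bar q,\bar q]$ into itself, so it has a fixed point by Brouwer's theorem. That point cannot have $y=b$, and therefore satisfies $(U_1,U_2)=(y,q)$. Hence $x(y,q)$ is a closed-loop equilibrium. Since $R=I$, its stage cost is at least $y^2\ge b^2$. ∎

## References

[1] W. Zheng, J. Huang and B. Zhu, "Distributionally robust two-stage model predictive control: adaptive constraint tightening with stability guarantee," arXiv:2603.09421, 2026.

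[2] E. C. Kerrigan and J. M. Maciejowski, "Soft constraints and exact penalty functions in model predictive control," *Proc. UKACC Int. Conf. Control*, 2000.

[3] E. Zafiriou and H.-W. Chiou, "Output constraint softening for SISO model predictive control," Tech. Rep. 93-13, University of Maryland, 1993.

[4] A. Zheng and M. Morari, "Stability of model predictive control with soft constraints," Tech. Rep. CDS 93-025, California Institute of Technology, 1994.

[5] J. Köhler and M. N. Zeilinger, "A model predictive control framework with robust stability guarantees under unbounded disturbances," arXiv:2207.10216.

[6] D. Limon, T. Alamo, F. Salas and E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[7] M. Perez, I. Sanchez, F. Fele and D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017, 2026.

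[8] L. Grüne, J. Pannek, M. Seehafer and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.*, vol. 48, 2010.

[9] J. Köhler, M. N. Zeilinger and L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," arXiv:2110.11021.

[10] A. Boccia, L. Grüne and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.*, vol. 72, 2014.

[11] S. L. de Oliveira Kothare and M. Morari, "Contractive model predictive control for constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[12] M. Alamir, "A new contraction-based NMPC formulation without stability-related terminal constraints," arXiv:1602.00547, 2016.

[13] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

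[14] R. T. Rockafellar, "Saddle points of Hamiltonian systems in convex problems of Lagrange," *J. Optim. Theory Appl.*, vol. 12, 1973.
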